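\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\spn}{\operatorname{span}}

\title{The largest constant barrier update for full-Newton step infeasible interior-point methods in linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the constant barrier update parameter $\theta$ of a one-step full-Newton infeasible interior-point method can be if the right-hand side of the centering equation is chosen freely. Algebraic equivalent transformations, with their usual proximity measures, cannot exceed $\theta=4/n$. We give a new search direction, with the same Newton matrix, that allows $\theta$ of order $1/\sqrt{n\log n}$. We also prove that this order is optimal, logarithm included, among all directions that preserve a data-independent neighborhood of bounded width.
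\end{abstract}

\noindent{\bf keywords}: Linear optimization, infeasible interior-point methods, full-Newton step, search directions, sharp complexity bounds.\\

\noindent{\bf AMS}: 90C05, 90C51.

\section{Introduction}
The interior-point methods for linear optimization (LO) that grew out of Karmarkar's work \cite{Karmarkar} are either feasible or infeasible. An infeasible method (IIPM) starts from a positive point and reduces the residuals together with the duality gap. Kojima et al.\ \cite{KMM} proved global convergence of such a method, and Mizuno \cite{Mizuno} obtained an iteration bound of order $n\log(1/\varepsilon)$. Roos \cite{Roos} reached the same order with full Newton steps, multiplying the residuals and the barrier parameter by a constant $1-\theta$ in each main iteration. He stated a conjecture that would have allowed $\theta$ of order $1/\sqrt n$, but Gu and Roos \cite{GuRoos} disproved it. Later, Roos \cite{NewRoos} showed that one step per iteration suffices.

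Many authors have changed the search direction of this method, often by Darvay's algebraic equivalent transformation (AET) of the centering equation \cite{Darvay}. Kheirfam \cite{Kheirfam} used the AET of Darvay and Tak\'acs \cite{Takacs} in the one-step method and obtained $\theta=1/(22n)$. Recently, Lee and Yun \cite{LeeYun} treated a whole class of AETs for complementarity problems, again with a bound linear in $n$. We know of no full-Newton step IIPM with a constant $\theta$ of larger order than $1/n$. Bounds of order $\sqrt n\log(1/\varepsilon)$ do hold for the self-dual embedding \cite{YTM}, which Mizuno et al.\ \cite{MTY} interpreted as an IIPM, and Yang \cite{Yang} reports this order for an arc-search method. In those methods, however, the reduction of the original residuals in an iteration depends on the data and is not prescribed.

In \cite{Kheirfam} the AET enters only through one vector $p$. This vector is the right-hand side of the scaled centering equation $d_x+d_s=p$, and its norm measures proximity. This leads us to ask: \emph{what is the largest $\theta$ that any choice of $p$ can support?} We show that the answer is of order $1/\sqrt{n\log n}$. Changing only $p$ lowers the iteration bound from $O(n\log(1/\varepsilon))$ to $O(\sqrt{n\log n}\,\log(1/\varepsilon))$ under the same assumptions (Theorem \ref{thm:main}). No AET gives such an improvement (Theorem \ref{thm:aet}). The factor $\sqrt{\log n}$ cannot be removed, so the order $1/\sqrt n$ is out of reach in this framework (Theorem \ref{thm:sharp}).

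Our direction aims at a weighted center, as in target-following methods \cite{JRTV}. Weights that change with the iterate were used for other purposes by M\k{a}dry \cite{Madry} and by Lee and Sidford \cite{LeeSidford}. Ours are explicit and do not involve the constraint matrix. Exponents of the form $1+O(1/\log n)$, and lower bounds obtained from an adversary, are familiar from \cite{NY}.

Section 2 recalls the perturbed problems and makes the question precise. Section 3 gives the new direction and the algorithm, and Section 4 analyzes them. Section 5 proves the two upper bounds for $\theta$, and Section 6 concludes.

\section{Preliminaries}
We study the pair
$$(P)\quad\min\{c^Tx: Ax=b,\ x\geq0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\geq0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. Operations on vectors are componentwise, $e$ is the all-one vector and $e_i$ is a unit vector. As in \cite{Roos,NewRoos,Kheirfam}, the starting point is $\xi(e,0,e)$, where $\|(x^*;s^*)\|_\infty\leq\xi$ for some optimal solution. Dividing $b,c,x,y,s$ by $\xi$, we assume $\xi=1$ except in Theorem \ref{thm:main}. Thus an \emph{instance} is a triple $(A,b,c)$ having an optimal solution with $x^*,s^*\in[0,1]^n$.

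Put $r_b^0=b-Ae$ and $r_c^0=c-e$. For $0<\nu\leq1$, a pair $(x,s)>0$ is \emph{$\nu$-feasible} if it satisfies the constraints of the perturbed problems,
$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0\quad\text{for some }y.$$
The barrier parameter is $\mu=\nu$. Let
$$v=\sqrt{xs/\nu},\qquad d_x=v\Delta x/x,\qquad d_s=v\Delta s/s.$$
Given $\theta\in(0,1)$ and $p\in\mathbb R^n$, the search direction is the solution of
\begin{equation}\label{eq:newton}
A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad d_x+d_s=p.
\end{equation}
The full step gives $x_+=x+\Delta x$ and $s_+=s+\Delta s$. If this pair is positive, it is $\nu_+$-feasible for $\nu_+=(1-\theta)\nu$. A subscript $+$ always refers to $(x_+,s_+,\nu_+)$.

\begin{definition}\label{def}
A \emph{scheme} in dimension $n$ consists of a number $\theta\in(0,1)$ and, for each $\nu=(1-\theta)^k$, $k\geq0$, a set $\cN_\nu$ of positive pairs and a map $p:\cN_\nu\to\mathbb R^n$. None of these depends on the instance. The scheme is \emph{valid} if $(e,e)\in\cN_1$ and, for every instance, the full step takes every $\nu$-feasible pair in $\cN_\nu$ into $\cN_{\nu_+}$. It has \emph{width} $K\geq1$ if $v^2\geq e/K$ and $\|v\|^2\leq Kn$ on every $\cN_\nu$.
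\end{definition}

No continuity or symmetry is required. The analysis in \cite{Kheirfam} amounts to the statement that, for $n\geq4$, the choice
$$p=\frac{v-v^3}{2v^2-e},\qquad \cN_\nu=\Big\{v>\frac e{\sqrt2},\ \frac{\|p\|}2\leq\frac1{12}\Big\},\qquad\theta=\frac1{22n}$$
is a valid scheme of bounded width.

We shall use the standard orthogonality relations (cf.\ \cite{Mizuno,Roos}). Let $(x,s)$ be $\nu$-feasible and let $\cL$ be the null space of $A\,{\rm diag}(x/v)$. The pair $\bar x=\nu e+(1-\nu)x^*$, $\bar s=\nu e+(1-\nu)s^*$ is also $\nu$-feasible, so
\begin{equation}\label{eq:gh}
g:=v(\bar x-x)/x\in\cL,\qquad h:=v(\bar s-s)/s\in\cL^\perp.
\end{equation}
Moreover, $\Delta x+\theta\nu(e-x^*)$ lies in the null space of $A$, and $\Delta s+\theta\nu(e-s^*)$ lies in its row space. Therefore
\begin{equation}\label{eq:orth}
d_x+a_x\in\cL,\qquad d_s+a_s\in\cL^\perp
\end{equation}
holds with
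\begin{equation}\label{eq:a1}
a_x=\theta(e-x^*)s/v,\qquad a_s=\theta(e-s^*)x/v.
\end{equation}
We have $(1-\nu)(e-x^*)=e-\bar x$, and similarly for $s^*$. So for $\nu<1$, by (\ref{eq:gh}), relation (\ref{eq:orth}) also holds with
\begin{equation}\label{eq:a2}
a_x=\vartheta(e-x)s/v,\qquad a_s=\vartheta(e-s)x/v,\qquad\vartheta=\theta/(1-\nu).
\end{equation}

\section{New search directions}
The vectors in (\ref{eq:a1}) are bounded by $\theta(x+s)/v$, and near the central path one knows only that $e^T(x+s)=O(n)$. When $v\approx e$, this bounds their norms by $O(\theta n)$. If instead $v_i^2$ is comparable to $1+x_i+s_i$, the bound becomes $O(\theta\sqrt n)$. We therefore steer $v^2$ toward a target that grows almost linearly with the iterate.

Let $\beta\in(0,1/5000]$ be a constant, to be fixed in Lemma \ref{lem:step}. Define the scalars
$$\kappa=\frac1{100\log(500n)},\qquad\eta=1-\nu,\qquad\Lambda=1+n\eta^2,$$
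and the vectors
$$z=\sqrt s-\sqrt x,\qquad t=z^2,\qquad\sigma=\sqrt{e+t/4},\qquad u=(e+t)^{1+\kappa}-e.$$
The target $w$ and the new right-hand side $p$ are
\begin{equation}\label{eq:p}
\rho=\frac78+\frac{\beta\,e^Tu}{\Lambda},\qquad w=\sigma+\max\{t-\rho u,0\},\qquad p=\frac{w-v^2}{v}.
\end{equation}
The last equation of (\ref{eq:newton}) then reads $s\Delta x+x\Delta s=\mu w-xs$.

Each ingredient has one purpose. The exponent $1+\kappa$ makes the target move slightly more slowly than the iterate. The term $\sigma$ absorbs the second-order error of the step. The scalar $\rho$ damps the main displacement caused by the update of $\nu$.

\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}: a full-Newton step IIPM with a moving target\\
\hline
{\bf Input:} accuracy $\varepsilon>0$; update parameter $\theta\in(0,1)$.\\
$x:=e$; $y:=0$; $s:=e$; $\nu:=1$;\\
{\bf while} $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\varepsilon$ {\bf do}\\
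\qquad compute $p$ from (\ref{eq:p}) and solve (\ref{eq:newton});\\
\qquad $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$;\quad $\nu:=(1-\theta)\nu$;\\
{\bf end}\\
\hline
\end{tabular}
\end{center}

\section{Analysis of the algorithm}
At the starting point $t=0$, $w=e$ and $p=0$. We show that the condition $\|p\|\leq\tau$ is preserved. Throughout this section, $(x,s)$ is $\nu$-feasible and $\|p\|\leq\tau\leq1/10$. Estimates between vectors are componentwise, and we omit the index when we discuss a single component. The constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\beta$ or $\tau$.

\subsection{Upper bound for $e^Tt$}
\begin{lemma}\label{lem:size}
We have $e^Tt\leq100\Lambda$, $v\geq0.9e$ and $\|v\|\leq6\sqrt n$.
\end{lemma}
\begin{proof}
Since $u\geq t$, $\rho\geq7/8$ and $\sigma\leq1+t/8$, we have $1\leq w\leq1+t/4$. Also $|v-\sqrt w|\leq|p|$ by (\ref{eq:p}). Hence $v\geq0.9$ and
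\begin{equation}\label{eq:v1}
|v-1|\leq|p|+|z|/2.
\end{equation}
By (\ref{eq:gh}), $\bar x^Ts+\bar s^Tx=x^Ts+\bar x^T\bar s$. Subtracting $2e^T\sqrt{xs\bar x\bar s}$ from both sides gives
$$\|E\|=\|v-\bar v\|,\quad\text{where }E=\sqrt{\bar xs/\nu}-\sqrt{\bar sx/\nu},\quad\bar v=\sqrt{\bar x\bar s/\nu}.$$
In each component, $\bar x$ and $\bar s$ lie in $[\nu,1]$ and one of them equals $\nu$. Thus $|\bar v-1|\leq1-\sqrt\nu\leq\eta$.

We claim that $|z|\leq|E|+\eta\sqrt v$. By symmetry let $s\geq x$. Then
$$0\leq z=\sqrt s-\sqrt\nu\,v/\sqrt s,\qquad E\geq\sqrt s-v/\sqrt s.$$
If $s\geq v$, then $z-E\leq(1-\sqrt\nu)\sqrt v$. If $s<v$, then $z\leq(1-\sqrt\nu)\sqrt v$. This proves the claim. Using $\sqrt v\leq1+|v-1|/2$ and (\ref{eq:v1}), we get
$$\|z\|\leq\tfrac32\|v-e\|+2\eta\sqrt n\leq\tfrac32\tau+\tfrac34\|z\|+2\eta\sqrt n.$$
So $\|z\|\leq6\tau+8\eta\sqrt n\leq10\sqrt\Lambda$, and (\ref{eq:v1}) gives $\|v\|\leq5\sqrt n+4\tau$.
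\end{proof}

\subsection{Sensitivity of the target}
Regard $\sigma$, $u$ and $W(t,\rho)=\sigma+t-\rho u$ as functions of a scalar $t$, and let primes denote derivatives in $t$. In the region
\begin{equation}\label{eq:region}
1\leq1+t\leq500n,\qquad7/8\leq\rho\leq0.91,
\end{equation}
we have $1\leq u'\leq1.02$, and hence $7/8\leq\rho u'\leq15/16$. It follows that in this region $w=W(t,\rho)$ and
\begin{equation}\label{eq:W}
\sigma^2/4\leq W\leq\sigma^2,\qquad1/16\leq W'\leq1/4,\qquad u'',W''=O(\sigma^{-2}).
\end{equation}
By Lemma \ref{lem:size}, the current iterate has $1+t\leq201n$ and $\rho\leq7/8+102\beta\leq0.9$, so it lies in (\ref{eq:region}). In particular, $v$ and $\sigma$ are within constant factors of each other, and $x+s=t+2\sqrt\nu\,v=O(\sigma^2)$. Define the vectors
$$\lambda=\kappa+\frac1{5\sigma},\qquad\phi=\frac uv,\qquad\Gamma_x=-\frac{W'z\sqrt x}{w},\qquad\Gamma_s=\frac{W'z\sqrt s}{w}.$$
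Note that
\begin{equation}\label{eq:crude}
\lambda\leq1,\qquad1/\lambda\leq5\sigma=O(\sqrt\Lambda),\qquad\phi=O(|z|),\qquad\|\phi\|=O(\sqrt\Lambda).
\end{equation}

\begin{lemma}\label{lem:gain}
We have $tu'-u=O(\lambda t)$, $w-tW'=O(\lambda\sigma^2)$ and $\sqrt{\Gamma_x^2+\Gamma_s^2}\leq1-\lambda$.
\end{lemma}
\begin{proof}
The function $tu'-u$ vanishes at $0$ and has derivative $\kappa u't/(1+t)$. So it lies between $\kappa\max\{0,t-1\}/2$ and $2\kappa t$. Furthermore,
$$w-tW'=\tfrac12(\sigma+1/\sigma)+\rho(tu'-u).$$
This gives the first two assertions. Since $\kappa<1/600$, it also gives
$$w-tW'\geq\sigma/2+\kappa\sigma^2-2\kappa\geq0.49\sigma+\kappa\sigma^2.$$
Now $|z|\sqrt{x+s}\leq\sqrt{t(t+2v)}\leq t+v$ and $W'v\leq(\sigma+\tau)/4\leq0.275\sigma$. Therefore
$$w\sqrt{\Gamma_x^2+\Gamma_s^2}\leq W'(t+v)\leq w-\lambda\sigma^2\leq(1-\lambda)w.\qedhere$$
\end{proof}

The next lemma shows that the displacement caused by the update of $\nu$ is nearly parallel to $\phi$. If $\eta\sqrt n\geq1$, take $a_x,a_s,\vartheta$ from (\ref{eq:a2}) and put $q=\vartheta(|z|+|p|+\eta e)$. If $\eta\sqrt n<1$, take $a_x,a_s$ from (\ref{eq:a1}) and put $\vartheta=0$ and $q=\theta e$.

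\begin{lemma}\label{lem:drift}
We have $\|q\|+\vartheta\sqrt\Lambda=O(\theta\sqrt n)$ and
\begin{gather}
|a_x|+|a_s|+\theta\sigma+\vartheta\phi=O(q),\label{eq:d1}\\
\Gamma_xa_s+\Gamma_sa_x-\theta v=\vartheta\rho\phi+O(\lambda q).\label{eq:d2}
\end{gather}
\end{lemma}
\begin{proof}
If $\eta\sqrt n<1$, then $\Lambda\leq2$. So $x,s,\sigma$ and $1/\lambda$ are all $O(1)$, and the assertions are immediate.

Let $\eta\sqrt n\geq1$. Then $\Lambda\leq2n\eta^2$, and the first assertion follows from Lemma \ref{lem:size}. Clearly $\theta\sigma+\vartheta\phi=O(q)$.

Consider a component with $t\leq1$. There $x,s,1/\lambda=O(1)$, and by (\ref{eq:v1}),
$$|1-x|\leq|1-\sqrt\nu\,v|+\sqrt x\,|z|=O(\eta+|p|+|z|).$$
The same holds for $|1-s|$. This proves (\ref{eq:d1}), which implies (\ref{eq:d2}) because $1/\lambda=O(1)$.

Now consider a component with $t>1$. There $a_x,a_s=O(\vartheta\sigma)$ and $\vartheta\sigma=O(q)$, which proves (\ref{eq:d1}). By symmetry let $s\geq x$. Then $t\leq s\leq t+2v$ and $x=\nu v^2/s=O(1)$. Hence $\Gamma_x=O(\lambda)$ and, by Lemma \ref{lem:gain}, $\Gamma_s=W'(t+z\sqrt x)/w=1+O(\lambda)$. Up to $O(\lambda q)$, the left-hand side of (\ref{eq:d2}) is therefore
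$$a_x-\theta v=\vartheta\,\frac{s-v^2}{v}=\vartheta\,\frac{t-w+O(\sigma)}{v}=\vartheta\rho\phi+O(\vartheta).$$
Finally, $\vartheta=O(\lambda\vartheta\sigma)=O(\lambda q)$.
\end{proof}

\subsection{Upper bound for $\|p_+\|$}
\begin{lemma}\label{lem:step}
There are absolute constants $\beta,\tau>0$ and $C_0\geq1$ such that, if $\|p\|\leq\tau$ and $\theta\sqrt n\leq\tau$, then $x_+,s_+>0$ and
$$\|p_+\|^2\leq(1-\kappa/4)\|p\|^2+C_0\theta^2n.$$
\end{lemma}
\begin{proof}
Put $f=\sqrt{(d_x-a_s)^2+(d_s-a_x)^2}$ and $d=|d_x|+|d_s|$. By (\ref{eq:orth}), $(d_x+a_x)^T(d_s+a_s)=0$. Expanding the squares gives
\begin{equation}\label{eq:f}
\|f\|^2=\|p\|^2+\|a_x+a_s\|^2=\|p\|^2+O(\theta^2n).
\end{equation}
Thus $d=O(f+q)$ and $\|d\|=O(\tau)$. Since $v\geq0.9e$, the new pair is positive if $\tau$ is small.

\emph{The change of the target.} Let $\ell=\Gamma_xd_x+\Gamma_sd_s$. We substitute $x_+=x(1+d_x/v)$ and $s_+=s(1+d_s/v)$ in $t=x+s-2\sqrt{xs}$ and obtain
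$$t_+-t=\frac{z(\sqrt s\,d_s-\sqrt x\,d_x)}{v}+O(d^2)=\frac{w\ell}{W'v}+O(d^2).$$
In particular $t_+-t=O(|z|d+d^2)=O(\sigma d)$, so $1+t_+=(1+t)(1+O(\tau))$. By (\ref{eq:W}), $u_+-u=u'(t_+-t)+O(d^2)$. It follows that
$$u_+-u=\phi\ell+O(\lambda|z|d+d^2).$$
Indeed, for $t\leq1$ both $u_+-u$ and $\phi\ell$ are of the size of the error term. For $t>1$, Lemma \ref{lem:gain} and (\ref{eq:W}) give
$$\frac{u'w}{W'v}=\phi\cdot\frac{tu'}{u}\cdot\frac{w}{tW'}=\phi\,(1+O(\lambda)).$$
Summing over the components, and using Lemma \ref{lem:size} and (\ref{eq:crude}), we find $e^T(u_+-u)=\phi^T\ell+O(\sqrt\Lambda\,\|\lambda d\|)$. Also $e^Tu_+=O(\Lambda)$ and $0\leq\sqrt{\Lambda_+}-\sqrt\Lambda\leq\theta\sqrt n$. Hence
\begin{equation}\label{eq:rho}
\rho_+-\rho=\frac\beta\Lambda\Big(\phi^T\ell+O\big(\sqrt\Lambda\,(\|\lambda d\|+\theta\sqrt n)\big)\Big)=O\Big(\frac\tau{\sqrt\Lambda}\Big).
\end{equation}
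For small $\tau$ the new iterate therefore lies in (\ref{eq:region}), and (\ref{eq:W}) yields
$$w_+-w=w\ell/v-(\rho_+-\rho)u_+ +O(d^2).$$

\emph{The new right-hand side.} We have $(1-\theta)v_+^2=(v+d_x)(v+d_s)=w+d_xd_s$. Thus
$$v_+p_+=w_+-v_+^2=w\ell/v-(\rho_+-\rho)u_+-\theta v_+^2+O(d^2).$$
Here $v_+=v(1+O(d/\sigma+\theta))$, $w/v=v+p=v(1+O(d/\sigma))$ and $u_+/v_+=\phi+O(d+\theta\sigma)$. By (\ref{eq:crude}), each of $d/\sigma$, $\theta$ and $|\rho_+-\rho|$ is $O(\tau\lambda)$ in every component. Division by $v_+$ gives
$$p_+=\ell-\theta v-(\rho_+-\rho)\phi+O\big(\tau\lambda(d+\theta\sigma)\big).$$
Write $\ell=\ell_0+\Gamma_xa_s+\Gamma_sa_x$. By Lemma \ref{lem:gain}, $|\ell_0|\leq(1-\lambda)f$. Define the scalar $\chi=\rho_+-\rho-\vartheta\rho$ and the vector $\tilde p=p_++\chi\phi$. Lemma \ref{lem:drift} gives
\begin{equation}\label{eq:pt}
\tilde p=\ell_0+O\big(\lambda(\tau f+q)\big).
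\end{equation}
In particular $\ell-\tilde p=O(\lambda f+q)$. Together with (\ref{eq:rho}) and Lemma \ref{lem:drift}, this shows that
$$\Lambda\chi/\beta=\phi^T\tilde p+Q,\qquad Q=O\big(\sqrt\Lambda\,(\|\lambda f\|+\theta\sqrt n/\beta)\big).$$

\emph{The norm.} Take $\beta$ so small that $\|\phi\|^2\leq\Lambda/\beta$. Then
$$\|p_+\|^2=\|\tilde p\|^2-2\chi\Big(\frac{\Lambda\chi}\beta-Q\Big)+\chi^2\|\phi\|^2
\leq\|\tilde p\|^2-\frac{\Lambda\chi^2}\beta+2\chi Q\leq\|\tilde p\|^2+\frac{\beta Q^2}\Lambda.$$
For small $\tau$, (\ref{eq:pt}) gives $|\tilde p|\leq(1-\lambda/2)f+(\lambda/2)O(q)$. By convexity, $\tilde p^2\leq(1-\lambda/2)f^2+O(q^2)$. Consequently,
$$\|p_+\|^2\leq\sum_i\big(1-\lambda_i/2+O(\beta\lambda_i^2)\big)f_i^2+O(\theta^2n/\beta).$$
Fix $\beta$ so small that each coefficient is at most $1-\lambda_i/4\leq1-\kappa/4$. The lemma now follows from (\ref{eq:f}).
\end{proof}

\subsection{Value for $\theta$ and complexity analysis}
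With the constants of Lemma \ref{lem:step}, let
\begin{equation}\label{eq:theta}
\theta=\tau\sqrt{\frac{\kappa}{4C_0n}}=\frac{\tau}{20\sqrt{C_0\,n\log(500n)}}.
\end{equation}
Then $\|p\|\leq\tau$ implies $\|p_+\|\leq\tau$. By Lemma \ref{lem:size}, the sets $\cN_\nu=\{\|p\|\leq\tau,\ \|v\|^2\leq36n\}$ give a valid scheme of width $36$. After $k$ iterations, the residuals are $\nu$ times their initial values and $x^Ts\leq36n\nu$, where $\nu=(1-\theta)^k$. Undoing the scaling by $\xi$, we obtain the following result.

\begin{theorem}\label{thm:main}
Suppose that $\|(x^*;s^*)\|_\infty\leq\xi$ for some optimal solution of {\rm(P)} and {\rm(D)}. With $\theta$ as in {\rm(\ref{eq:theta})}, all iterates of Algorithm 1 are positive. The gap $x^Ts$ and the norms of both residuals are at most $\varepsilon$ after
$$O\Big(\sqrt{n\log(2n)}\ \log\frac{\max\{36n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\Big)$$
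iterations, each consisting of one full step.
\end{theorem}

\section{Upper bounds for $\theta$}
In this section $p$ is arbitrary, $\nu<1$, and $a_x,a_s,\vartheta$ are given by (\ref{eq:a2}). By (\ref{eq:orth}), $d_x+a_x$ and $d_s+a_s$ are the orthogonal projections onto $\cL$ and $\cL^\perp$ of
$$r:=p+a_x+a_s.$$
This vector does not depend on the instance. With $g^0=s/v-v$ and $h^0=x/v-v$, the vectors in (\ref{eq:gh}) are
\begin{equation}\label{eq:g0}
g=g^0+(1-\nu)vx^*/x,\qquad h=h^0+(1-\nu)vs^*/s.
\end{equation}
We first observe that (\ref{eq:gh}) is the only restriction on $\cL$.

\begin{lemma}\label{lem:real}
Let $(x,s)>0$, let $x^*,s^*\in[0,1]^n$ satisfy $x^*s^*=0$, and define $g,h$ by {\rm(\ref{eq:g0})}. Every proper subspace $\cL$ with $g\in\cL$ and $h\in\cL^\perp$ arises from an instance for which $(x,s)$ is $\nu$-feasible.
\end{lemma}
\begin{proof}
Choose $A$ of full row rank with null space ${\rm diag}(x/v)\cL$, and put $b=Ax^*$ and $c=s^*$. Then $(x^*,0,s^*)$ is optimal. Moreover, $\bar x-x$ lies in the null space of $A$ and $\bar s-s$ lies in its row space.
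\end{proof}

\subsection{Directions obtained by an AET}
For any AET, $p$ is a fixed multiple of $e$ when $v=e$ (it is zero in \cite{Kheirfam}), and the usual neighborhoods contain all pairs with $v=e$. Gu and Roos \cite{GuRoos} showed that an estimate in the analysis of \cite{Roos} has the right order. The following argument, in the same spirit, shows that the step itself fails.

\begin{theorem}\label{thm:aet}
Let $n\geq3$. Suppose that in a valid scheme every $\cN_\nu$ contains all pairs with $v=e$, and that $p=p_0e$ at these pairs for a constant $p_0$. Then $\theta\leq4/n$.
\end{theorem}
\begin{proof}
Take $s_1=n/2$, $x_1=2\nu/n$ and $x_i=s_i=\sqrt\nu$ for $i\geq2$, and let $\nu=(1-\theta)^k\to0$. Then $v=e$, $g^0\to\frac n2e_1-e$ and $h^0\to-e$. Put $h=h^0$ and $g=g^0+\alpha e_2$, with $\alpha$ determined by $g^Th=0$. Then $\alpha\to n/2$. This corresponds to $s^*=0$ and $x^*=\alpha\sqrt\nu\,e_2/(1-\nu)$, so for small $\nu$ Lemma \ref{lem:real} applies to $\cL=\spn(g)$.

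The limit $\hat g=\frac n2(e_1+e_2)-e$ of $g$ is nonzero, with $\hat g^Te=0$ and $\hat g_1=\hat g_2$. Since $a_x\to\frac{\theta n}2e_1$ and $a_s\to0$,
$$(d_x)_1\to\frac{\theta n}2\Big(\frac{\hat g_1^2}{\|\hat g\|^2}-1\Big)\leq-\frac{\theta n}4.$$
Positivity of $x_+$ requires $(d_x)_1>-1$.
\end{proof}

\subsection{Arbitrary directions}
Fix a valid scheme of width $K$ with
\begin{equation}\label{eq:M}
\theta\geq M/\sqrt{n\log n},\qquad M\geq1.
\end{equation}
From now on, constants depend only on $K$, and $n$ is sufficiently large in terms of $K$. By Definition \ref{def}, we stay in the sets $\cN_\nu$ even if we choose a new instance before each step. For large $M$ we use this freedom to force a component of $x$ to become nonpositive.

Let $B=\{1,\dots,\lceil n/2\rceil\}$ and $c_0=1/(200K^2)$. For a pair in $\cN_\nu$ put $J=\{i\notin B:x_i\neq\nu\}$. We call the pair \emph{regular} if
\begin{gather}
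\nu\leq n^{-3},\qquad x\leq n^{-3}e,\qquad s_i\leq n^{-3}\quad(i\in B),\label{eq:reg1}\\
\textstyle\sum_{i\in J}s_i\leq c_0n.\label{eq:reg2}
\end{gather}
At a regular pair we have $s\geq\nu e$, $a_x\geq0$ and $a_s\geq-v$. On $B$, both $a_x$ and $a_s$ are $O(n^{-3})$. The next lemma says that we can then split $r$ between $d_x$ and $d_s$ almost freely.

\begin{lemma}\label{lem:split}
At a regular pair $\|r\|=O(1)$. Moreover, there are distinct $j,j'\in B$ with $v_j^2,v_{j'}^2\leq4K$ and the following property. Let $\cM$ be any subspace of vectors vanishing at $j$ and $j'$, with orthogonal projector $P_\cM$. Then the pair is $\nu$-feasible for an instance in which, outside $\{j,j'\}$,
$$d_x+a_x=\gamma g^0+P_\cM\tilde r,\qquad d_s+a_s=\gamma'h^0+(I-P_\cM)\tilde r.$$
Here $\gamma,\gamma'=O(1/n)$ are scalars, $\tilde r=r-\gamma g^0-\gamma'h^0$, and $\|\tilde r\|=O(1)$.
\end{lemma}
\begin{proof}
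Consider
$$G=(g^0)^Th^0=\sum_i\frac{(x_i-\nu)(s_i-\nu)}{\nu}=\sum_i(v_i^2-x_i-s_i+\nu).$$
The terms are at least $1/K-2n^{-3}$ on $B$, at least $-s_i$ on $J$, and zero elsewhere. So $n/(4K)\leq G\leq Kn+1$.

Fewer than $n/4$ indices have $v_i^2>4K$, and fewer than $100$ have $|r_i|>\|r\|/10$. Choose distinct $j,j'\in B$ with neither property, and put
$$g=g^0+\alpha e_j,\quad h=h^0+\alpha'e_{j'},\quad\alpha=-\frac G{2h^0_j},\quad\alpha'=-\frac G{2g^0_{j'}}.$$
Then $g^Th=0$. On $B$, both $-g^0_i$ and $-h^0_i$ lie in $[v_i/2,v_i]$. So $\alpha$ and $\alpha'$ are $O(n)$ and at least $n/(16K^{3/2})$. The vectors $x^*,s^*$ determined by (\ref{eq:g0}) are nonnegative, complementary and $O(n^{-2})$, so Lemma \ref{lem:real} applies.

We have $\|h^0\|=O(\sqrt n)$. Since $g^0$ vanishes outside $B\cup J$, we also have $\|g^0\|\leq\sqrt Kc_0n+O(\sqrt n)$. Both norms are at most $\min\{\alpha,\alpha'\}/10$. Therefore $|g^Tr|\leq\frac29\|g\|\|r\|$, and likewise for $h$. If $\Pi$ is the orthogonal projector onto $\{g,h\}^\perp$, then $\|\Pi r\|\geq\frac59\|r\|$.

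Let $\cL=\spn(g)\oplus\cL'$, where $\cL'$ runs over the subspaces of $\{g,h\}^\perp$. The projection of $r$ onto $\cL'$ runs over the sphere in $\{g,h\}^\perp$ with diameter $[0,\Pi r]$. So $(d_x)_i$ takes two values that differ by $\|\Pi r\|\|\Pi e_i\|$. In all these instances, positivity of the new pair requires $-v<d_x<v+p\leq2v+r$. Hence $\|\Pi r\|\|\Pi e_i\|\leq3v_i+|r_i|$ for all $i$. Taking norms, we get
$$\tfrac59\|r\|\sqrt{n-2}\leq3\sqrt{Kn}+\|r\|.$$
This proves $\|r\|=O(1)$.

Given $\cM$, let $\cM'$ be its orthogonal complement among the vectors vanishing at $j$ and $j'$. The two spaces
$$\spn(g)+\Big\{\omega-\frac{h^T\omega}{h_{j'}}e_{j'}:\omega\in\cM\Big\},\qquad
\spn(h)+\Big\{\omega'-\frac{g^T\omega'}{g_j}e_j:\omega'\in\cM'\Big\}$$
are orthogonal, and their dimensions add up to $n$. Take them as $\cL$ and $\cL^\perp$. Outside $\{j,j'\}$, the two projections of $r$ have the form $\gamma g^0+\omega$ and $\gamma'h^0+\omega'$. So $\omega+\omega'=\tilde r$ there, and $\omega=P_\cM\tilde r$. Finally, $\gamma g_j$ and $\gamma'h_{j'}$ are components of these projections, so they are at most $\|r\|$ in absolute value. Since $g_j\geq0.9\alpha$ and $h_{j'}\geq0.9\alpha'$, the remaining bounds follow.
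\end{proof}

We maintain disjoint sets $S$ (\emph{active}) and $F$ (\emph{released}) outside $B$ such that
\begin{equation}\label{eq:state}
J\subseteq S\cup F,\qquad x_i=(1-\zeta)\nu\quad(i\in S)
\end{equation}
for a common $\zeta\in[0,1)$. For an index set $I$, let $v_I$ be the restriction of $v$ to $I$, extended by zeros, and let $\hat v_I=v_I/\|v_I\|$. Let $R$ be a constant bounding $\|r\|$ and $\|\tilde r\|$. Put
$$B'=B\setminus\{j,j'\},\qquad\pi=\max\{0,-r^T\hat v_{B'}\},\qquad Y=\Big(\sum_{i\in S}s_i\Big)^{1/2}.$$
The number $\pi$ measures how strongly the scheme reduces the gap on $B$. We use Lemma \ref{lem:split} to make two kinds of moves:
\begin{itemize}
\item a \emph{hold}, with $\cM=\mathbb R^F$;
\item a \emph{press}, allowed if $\pi\geq n^{-1/4}$, with $\cM=\mathbb R^F\oplus\spn\big(\hat v_{B'}+\frac\pi{4R}\hat v_S\big)$.
\end{itemize}

\begin{lemma}\label{lem:moves}
A move from a regular pair preserves {\rm(\ref{eq:state})}. For a constant $C\geq1$, it satisfies:
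\begin{enumerate}
\item[\rm(i)] $x_+\leq Cx$, $s_+\leq Cs$, and $(s_+)_i\leq(1+C/n)s_i$ for $i\in F$;
\item[\rm(ii)] $Y_+\leq Y+C/\sqrt{1-\zeta}$;
\item[\rm(iii)] $\zeta_+\geq(1+\theta/2)\zeta$, and for a press also $\zeta_+\geq\zeta+(1-\zeta)\pi^2/(CY)$;
\item[\rm(iv)] $\log\|(v_+)_B\|^2\geq\log\|v_B\|^2+\theta-C(\pi/\sqrt n+1/n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:a2}),
\begin{equation}\label{eq:upd}
x_+-\nu_+e=(1+\vartheta\nu)(x-\nu e)+x(d_x+a_x)/v,
\end{equation}
and the same identity holds for $s$. Here $\vartheta\nu=O(n^{-3})$, $xg^0/v=\nu e-x$ and $sh^0/v=\nu e-s$. Outside $B\cup S\cup F$ we therefore get $(x_+)_i=\nu_+$. On $F$ we get $(s_+)_i-\nu_+=(1+\vartheta\nu-\gamma')(s_i-\nu)$. Together with $d_x\leq Re$ and $d_s\leq Re+v$, this proves (i).

On $S$ we have $v_i^2=(1-\zeta)s_i$. The identity for $s$ and the Cauchy--Schwarz inequality give $Y_+^2\leq(1+\vartheta\nu)Y^2+RY/\sqrt{1-\zeta}$. Since $Y^2=O(n)$, (ii) follows.

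On $S$ the vector $P_\cM\tilde r$ equals $-\delta\hat v_S$ for a scalar $\delta$, which is zero for a hold. For a press, let $\omega=\hat v_{B'}+\frac\pi{4R}\hat v_S$. The restrictions of $g^0$ and $h^0$ to $B$ have norm $O(\sqrt n)$, so
$$-\omega^T\tilde r\geq\pi-O(n^{-1/2})-\pi/4\geq\pi/2.$$
As $\|\omega\|^2\leq2$, we obtain $\delta\geq\pi^2/(16R)$. By (\ref{eq:upd}), the components of $x_+$ on $S$ are equal, and
$$(1-\theta)\zeta_+=(1+\vartheta\nu-\gamma)\zeta+\delta(1-\zeta)/\|v_S\|.$$
Since $\gamma=o(\theta)$ and $\|v_S\|\leq Y$, this proves (iii). Validity gives $\zeta_+<1$, so (\ref{eq:state}) is preserved.

Finally,
$$(1-\theta)\|(v_+)_B\|^2=\sum_{i\in B}(v+d_x)_i(v+d_s)_i\geq\|v_B\|^2-\pi\|v_B\|-O(1).$$
As $\|v_B\|^2\geq n/(2K)$, we get (iv).
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $K\geq1$ there is a constant $C_K$ such that every valid scheme of width $K$ in dimension $n\geq2$ has $\theta\leq C_K/\sqrt{n\log n}$. Hence, for each fixed $K\geq36$, the supremum of $\theta$ over the valid schemes of width $K$ is $\Theta(1/\sqrt{n\log n})$.
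\end{theorem}
\begin{proof}
The second assertion follows from the first and (\ref{eq:theta}). For the first, it suffices to refute (\ref{eq:M}) when $M$ and $n$ are large in terms of $K$.

\emph{Preparation.} Let $\nu_0=(1-\theta)^{k_0}$. Run the scheme for $k_0$ steps on the instance with $A$ the identity matrix, $c=0$, $b_i=\sqrt{\nu_0}$ on $B$ and $b_i=0$ elsewhere. We reach a pair in $\cN_{\nu_0}$ with $x=\nu_0e+(1-\nu_0)b$. It has $J=\emptyset$, $x\leq2\sqrt{\nu_0}\,e$, and $s_i\leq2Kn\sqrt{\nu_0}$ on $B$. Put $F=\emptyset$.

Below we make $O(1/\theta+n^{1/4})=o(n)$ moves. By (i), condition (\ref{eq:reg1}) holds throughout if $k_0$ is large enough, and each $s_i$ at most doubles after its release. So only (\ref{eq:reg2}) needs to be checked. Let $N$ be the largest power of two not exceeding $n^{1/4}$.

\emph{Stage 1: reaching $\zeta\geq1/2$.} An \emph{attempt} starts by taking as $S$ any $N$ indices outside $B\cup F$ with $v_i^2\leq4K$. Then $\zeta=0$ and $Y\leq2\sqrt{KN}$. We press whenever this is allowed, and hold otherwise. Let $\pi_k$ be the value of $\pi$ in the $k$-th move of the attempt, and let $\bar\pi=\theta\sqrt n/(4C)$. After that move, the attempt \emph{succeeds} if $\zeta\geq1/2$. Otherwise, if $\pi_1+\dots+\pi_k<k\bar\pi$, it is \emph{abandoned}: we move $S$ into $F$ and start a new attempt. By (ii), $Y=O(\sqrt N+k)$ after $k$ moves.

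Every attempt ends within $N$ moves. Suppose it does not. Then, by the Cauchy--Schwarz inequality and (\ref{eq:M}),
$$\sum_{i\leq k}(\pi_i^2-n^{-1/2})\geq k(\bar\pi^2-n^{-1/2})\geq k\bar\pi^2/2\qquad(k\leq N).$$
By (iii) and summation by parts, after $N$ moves
$$\zeta\geq c_1\sum_{k\leq N}\frac{\pi_k^2-n^{-1/2}}{\sqrt N+k}\geq\frac{c_1\bar\pi^2}2\sum_{k\leq N}\frac1{\sqrt N+k}\geq c_2\theta^2n\log n\geq c_2M^2,$$
with constants $c_1,c_2>0$. For large $M$ this contradicts $\zeta<1/2$.

By (iv), an attempt abandoned after $k$ moves increases $\log\|v_B\|^2$ by at least $k\theta/2$. Since $n/(2K)\leq\|v_B\|^2\leq Kn$, the abandoned attempts contain $O(1/\theta)$ moves in total. Each of them releases $N$ indices, whose $s_i$ add up to $O(N+k^2)=O(Nk)$. So at all times $|F|$ and $\sum_{i\in S\cup F}s_i$ are $O(N/\theta+N^2)=o(n)$. Thus the pairs stay regular. A new attempt can always be started, because fewer than $n/4$ indices have $v_i^2>4K$. Hence some attempt succeeds, and then $|S|=N$, $\zeta\geq1/2$ and $Y=O(N)$.

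\emph{Stage 2: halving.} Put $H=c_0n/(2\log_2n)$, so that now $Y^2\leq H$. From here on we only hold. Whenever a move results in $Y^2>H$, we release the half of $S$ with the largest $s_i$.

Suppose that $T$ such moves have been made from regular pairs, and let $\zeta_0,\dots,\zeta_T$ be the successive values of $\zeta$. By (iii), $\zeta_{k+1}\geq\zeta_k+\theta/4$. By validity, $\zeta_T<1$. Therefore
\begin{equation}\label{eq:T}
T<2/\theta,\qquad1-\zeta_k>(T-k)\theta/4.
\end{equation}
By (ii), each move increases $Y$ by at most $O(\theta^{-1/2})=o(\sqrt H)$. The increases add up to at most
$$\sum_{k<T}\frac{2C}{\sqrt{(T-k)\theta}}=O(1/\theta).$$
A release at least halves $Y^2$. So $Y^2\leq H$ before each move and $Y^2\leq2H$ after it, and each release lowers $Y$ by at least $(1-2^{-1/2})\sqrt H$. The number of releases is therefore
$$O\Big(1+\frac1{\theta\sqrt H}\Big)=O\Big(1+\frac{\log n}M\Big).$$
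For large $M$ and $n$ this is less than $\frac12\log_2N$. So $S$ is never exhausted, and
$$\sum_{i\in S\cup F}s_i\leq2H\log_2N+o(n)\leq c_0n/4+o(n).$$
The pair is thus still regular, and move $T+1$ can be made. By induction $T$ is unbounded, which contradicts (\ref{eq:T}).
\end{proof}

\section{Conclusions}
We have determined the order of the largest constant barrier update for one-step full-Newton IIPMs with neighborhoods of bounded width. It is $1/n$ for AET directions with their usual neighborhoods, and $1/\sqrt{n\log n}$ when the right-hand side of the centering equation may depend on the whole iterate. The optimal order is attained by an explicit direction that needs only $O(n)$ additional operations and function evaluations per iteration.

The upper bounds for $\theta$ concern the invariance of a neighborhood, which is the property that analyses of these methods establish. They do not assert that a scheme fails along its run from the starting point on one fixed instance. We have not optimized the constants, and we make no claim about practical performance.

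\end{document}
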